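# Generic iteration counts for the generalized Broyden's method on linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gerber and Luk counted the iterations of their generalized Broyden's method for $Ax=b$ under hypotheses on quantities computed during the run. We obtain the count, in exact arithmetic, from the data alone. With $H_0=A^T$ and Broyden's good or bad update, for every $A\ne0$ and almost every starting point, there is no breakdown and exactly $2\nu$ iterations are taken, or $2\nu-1$ if $1$ is a singular value. Here $\nu$ is the number of distinct nonzero singular values of $A$. The corresponding count holds for any $H_0$ allowed by the method if the nonreal eigenvalues of $AH_0$ avoid two lines and, for the good update, a parabola. No nonreal point of these curves can be omitted.

## 1. Introduction

Broyden [1] introduced his rank-one methods for nonlinear equations. On a nonsingular linear system of order $n$ they stop within $2n$ iterations unless they break down. This was discovered by Gay [2], who also found systems that need all $2n$.

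Gerber and Luk [4] extended the methods to rectangular systems and replaced the bound by an exact count $d_0+d_1$, a sum of dimensions of two Krylov spaces. Their count rests on two hypotheses: every update must be admissible, and certain inner products $v_k^Tw_k$ must be nonzero. Both hypotheses concern the iterates rather than the data. O'Leary [8] later explained termination by showing that the residuals lie in nested subspaces of decreasing dimension. We know of no earlier result that establishes the two hypotheses for an arbitrary prescribed matrix, even with the standard choice $H_0=A^T$. Questions of this kind have been studied for Lanczos breakdown by Joubert [6].

We first show that a run without breakdown takes $d_0+d_1-r$ iterations, where $r$ of the inner products vanish. Our main theorem says that for almost every start there is no breakdown and $r=0$, in either of two cases:

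- $AH_0$ has real eigenvalues, and the update is given by any rational rule that is regular in the sense of Section 2;
- the update is Broyden's good or bad one, and the nonreal eigenvalues of $AH_0$ avoid certain explicit curves.

Two further theorems apply to every start. One holds for the good and bad updates in almost every inner product, with no spectral condition. The other holds for the usual good and bad updates with $H_0=\theta A^T$, for all but finitely many $\theta$.

Section 2 describes the algorithm, and Section 3 contains the theorems and their proofs. Section 4 shows that the exceptional curves cannot be reduced, and returns to two test matrices of [4].

## 2. The Algorithm

Let $f(x)=Ax-b$, where $0\neq A\in\mathbb R^{m\times n}$. We write $\mathcal R$ and $\mathcal N$ for range and null space and $A^+$ for the pseudo-inverse, and we put $V=\mathcal R(A)$. The conditions of [4] on $H_0$ are in force throughout.

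**Assumptions** $\quad\mathcal R(H_0)=\mathcal R(A^T)$ and $\mathcal N(H_0)=\mathcal N(A^T)$.

**Algorithm** For $k=0,1,\dots$, put $s_k=-H_kf(x_k)$ and $y_k=As_k$. Stop if $s_k=0$. Otherwise perform step $k$:
$$x_{k+1}=x_k+s_k,\qquad H_{k+1}=H_k+(s_k-H_ky_k)v_k^T .$$

The vector $v_k$ must satisfy
$$v_k\in V,\qquad v_k^Ty_k=1,\qquad \gamma_k\equiv-v_k^Tf(x_k)\ne0. \tag{2.1}$$
By [4, Section 2], every $H_k$ then satisfies the Assumptions, and $s_k=0$ exactly when $x_k$ is a least squares solution. Conditions (2.1) are properties i)–iii) of [4], since $\mathcal R(H_k^T)=V$.

Let $M_k$ be the restriction of $AH_k$ to $V$, which is invertible, and let $F_k=I-M_k$. If $g_k$ is the orthogonal projection of $f(x_k)$ on $V$, then $y_k=-M_kg_k$ and $g_{k+1}=g_k+y_k=F_kg_k$. Substitution gives
$$F_{k+1}=F_k(I-y_kv_k^T),\qquad y_{k+1}=\gamma_kF_ky_k,\qquad \gamma_k=v_k^TM_k^{-1}y_k, \tag{2.2}$$
$$\det M_{k+1}=\gamma_k\det M_k. \tag{2.3}$$
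An $F_k$-invariant subspace containing $y_k$ contains all later $y$'s and is invariant under all later $F$'s. Equation (2.3) also holds on such a subspace.

We call $y_0$ the *start*. It is an affine function onto $V$ of $x_0$ for fixed $b$, and also of $b$ for fixed $x_0$. A statement about almost every start therefore holds in both of these senses.

A *rule* is a formula $v_k=\psi(F_k,y_k)/q(F_k,y_k)$, where $\psi$ is a real polynomial map with values in $V$ and $q(F,y)=\psi(F,y)^Ty$. Rational formulas in $H_k,s_k,y_k$ can be expressed in these variables, because $s_k=A^+y_k$ and $H_k=A^+M_kAA^+$. Formulas that also use earlier steps, such as the projected updates of [3], are not included. A rule is *regular* if $q(F,y)\ne0$ whenever $F$ is real, $I-F$ is invertible and $y$ is a real eigenvector of $F$.

Each inner product $\langle\cdot,\cdot\rangle$ on $V$ gives two regular rules:
$$v_k^Tx=\frac{\langle y_k,M_k^\sigma x\rangle}{\langle y_k,M_k^\sigma y_k\rangle}\quad(x\in V),\qquad \sigma\in\{0,1\}. \tag{2.4}$$
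Broyden's good update, $v_k=H_k^Ts_k/(s_k^TH_ky_k)$, is the case $\sigma=1$ with $\langle x,x'\rangle=(A^+x)^TA^+x'$. His bad update, $v_k=y_k/(y_k^Ty_k)$, is the case $\sigma=0$ with the Euclidean inner product.

Step $k$ is *admissible* if $q(F_k,y_k)\neq0$ and $\gamma_k\ne0$. This forces $y_k\ne0$. A run has *length* $N$ if its first $N$ steps are admissible and $y_N=0$. It *breaks down* if it reaches an inadmissible step with $y_k\ne0$.

Under (2.4), multiplying $y_k$ by a nonzero scalar only rescales the later $y$'s. Moreover, a run that starts in an invariant subspace depends only on the restrictions of $F_0$ and the inner product to that subspace.

Clearing denominators in (2.2), one step at a time, gives the following principle.

> **(P)** For each $L$, the condition that $M_0$ be invertible and the first $L$ steps be admissible is the nonvanishing of a real polynomial in $F_0$, $y_0$ and, for (2.4), the entries of the inner product. Where the condition holds, the quantities computed in these steps are rational functions without poles.

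The recurrence and (P) also make sense for complex $F_0$ and $y_0$, with all products extended *bilinearly*. Hence, if a single complex start has $L$ admissible steps, so does almost every real start.

## 3. Finite Termination

As in [4], we use the Krylov spaces
$$Z_k=\operatorname{Sp}\{y_k,F_ky_k,F_k^2y_k,\dots\},\qquad d_k=\dim Z_k .$$
Since $M_k$ is invertible, $g_k$ generates the same space.

The first lemma is valid over $\mathbb R$ and $\mathbb C$. Most of it is in [4], where the relation between $Z_k$ and $Z_{k+1}$ is credited to Powell. We add the converse in (b).

**Lemma 3.1** *If step $k$ is admissible, then $Z_{k+1}=F_kZ_k$. Furthermore:*

*(a) If $F_k$ is nonsingular on $Z_k$, then $d_{k+1}=d_k$, and $y_k$ is a null vector of $F_{k+1}$ in $Z_{k+1}$.*

*(b) Otherwise $F_k$ has a null vector $w_k\in Z_k$, unique up to scale, and $d_{k+1}=d_k-1$. In this case $F_{k+1}$ is singular on $Z_{k+1}$ if and only if $v_k^Tw_k=0$.*

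**Proof** The range of $F_{k+1}-F_k$ lies in $\operatorname{Sp}\{y_{k+1}\}$. The two operators therefore have the same invariant subspaces containing $y_{k+1}$, and the smallest of these is $F_kZ_k$. Since $F_{k+1}y_k=0$, part (a) follows.

We have $Z_k=\operatorname{Sp}\{y_k\}+F_kZ_k$. In case (b), then, $Z_{k+1}$ is a hyperplane of $Z_k$ that does not contain $y_k$. The projector $I-y_kv_k^T$ has null space $\operatorname{Sp}\{y_k\}$ and range $\{x:v_k^Tx=0\}$. If $v_k^Tw_k\ne0$, the null space of $F_{k+1}$ on $Z_k$ is thus $\operatorname{Sp}\{y_k\}$, which meets $Z_{k+1}$ trivially. If $v_k^Tw_k=0$, that null space is the plane $\operatorname{Sp}\{y_k,w_k\}$, which meets every hyperplane nontrivially. $\square$

Call step $k$ *reducing* in case (b), and *degenerate* if in addition $v_k^Tw_k=0$. For an $F_0$-invariant subspace $U$, put
$$\ell(U)=\dim U+\dim F_0U,$$
so that $\ell(Z_0)=d_0+d_1$. At least one of any two consecutive steps is reducing. Therefore:

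> **(B)** A run has at most $\ell(Z_0)$ admissible steps. If it has that many, it has length $\ell(Z_0)$.

By (2.2), $F_KZ_j\subseteq F_jZ_j=Z_{j+1}$ for $j<K$. Consequently
$$(F_K)^KZ_0\subseteq Z_K. \tag{3.1}$$

The exceptional sets for the two rules (2.4) are
$$\Gamma_0=\{\tau\in\mathbb C\setminus\mathbb R:\ \operatorname{Re}\tau=0\text{ or }1\},\qquad
\Gamma_1=\Gamma_0\cup\{\tau\in\mathbb C\setminus\mathbb R:\ \operatorname{Re}\tau=-(\operatorname{Im}\tau)^2\}.$$
We can now state our results, of which Theorem 3.2 is the main one.

**Theorem 3.1** *If the vectors $v_k$ are chosen in any way satisfying (2.1), the algorithm stops after exactly $d_0+d_1-r$ steps, where $r$ is the number of degenerate steps.*

**Theorem 3.2** *Let $\nu$ be the degree of the minimal polynomial of $M_0$. Put $L=2\nu-1$ if $1$ is an eigenvalue of $M_0$, and $L=2\nu$ otherwise. Suppose that either*

*(a) the rule is regular and all eigenvalues of $M_0$ are real, or*

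*(b) the rule is (2.4) and no eigenvalue of $M_0$ lies in $\Gamma_\sigma$.*

*Then, for every start outside the zero set of a nonzero polynomial, there is no breakdown and the run has length exactly $L$.*

**Theorem 3.3** *Fix any $A,b,x_0$, any $H_0$ satisfying the Assumptions, and $\sigma\in\{0,1\}$. For almost every inner product on $V$, the run with rule (2.4) has length exactly $\ell(Z_0)=d_0+d_1$.*

**Theorem 3.4** *Fix any $A,b,x_0$. Let $d$ be the number of distinct nonzero singular values of $A$ whose left singular subspaces are not orthogonal to $f(x_0)$. For all but finitely many $\theta\ne0$, the run with $H_0=\theta A^T$ and Broyden's good or bad update has length exactly $2d$.*

The theorem of Gerber and Luk is the case $r=0$ of Theorem 3.1. If $H_0=A^T$, then Theorem 3.2(a) applies to every $A$, and $\nu$ is the number of distinct nonzero singular values. Theorem 3.2 allows multiple eigenvalues and Jordan blocks. It also shows, under its hypotheses, that the bad update almost always satisfies (2.1), which is not guaranteed in [4].

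Example 1 below shows that no point can be removed from $\Gamma_\sigma$. We do not claim that every matrix with an eigenvalue in $\Gamma_\sigma$ is exceptional, and we have not classified such matrices for a fixed inner product.

**Proof of Theorem 3.1** We may assume $y_0\neq0$. There are $d_0$ reducing steps. The last of them ends the run and is not degenerate, because there $w_k$ is parallel to $y_k$. By Lemma 3.1, a step other than step $0$ is nonreducing exactly when it follows a nondegenerate reducing step. There are thus $d_0-1-r$ such steps. Step $0$ contributes a further $d_1-d_0+1$ nonreducing steps. The total is $d_0+d_1-r$. $\square$

For Theorem 3.2 we shall build a longest run along a chain of invariant subspaces. Three more lemmas are needed. The first two treat lines and planes.

**Lemma 3.2** *Suppose that a real run with a regular rule reaches $d_k=1$. It then ends after one more step if $F_ky_k=0$, and after two more steps otherwise.*

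**Proof** We have $M_ky_k=\tau y_k$ with $\tau\ne0$. So the rule is defined, and $\gamma_k=1/\tau\ne0$. The same argument applies to step $k+1$ if $d_{k+1}=1$. Now use Lemma 3.1. $\square$

Call an operator $M$ on a Euclidean plane *conformal* if $\langle x,Mx\rangle=c\langle x,x\rangle$ for some constant $c$. The plane can then be identified isometrically with $\mathbb C$ so that $M$ is multiplication by an eigenvalue $\tau$, and $c=\operatorname{Re}\tau$. If the eigenvalues of $M$ are nonreal, the inner products that make $M$ conformal are all proportional.

**Lemma 3.3** *Let the rule be (2.4). Let $P$ be a real invariant plane on which $M_0$ has nonreal eigenvalues $\tau,\bar\tau$. Some real start in $P$ gives a run of length $4$, unless $M_0|_P$ is conformal and $\tau\in\Gamma_\sigma$.*

**Proof** We work in $P$, drop the subscript $0$, and put $x=Fy$. Step $0$ is nonreducing, so $w_1=y$. Since $M_1y=y$, the number $v_1^Tw_1$ is a nonzero multiple of $\langle y,Fy\rangle$. By Lemmas 3.1 and 3.2, it suffices that steps $0$ and $1$ be admissible and that $\langle y,Fy\rangle\neq0$. Each condition is the nonvanishing of a polynomial in $y$, so we need only determine when one of them fails identically.

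If $\langle y,Fy\rangle\equiv0$, then $M$ is conformal with $\operatorname{Re}\tau=1$.

Step $0$ is admissible when $\langle y,My\rangle\ne0$ for $\sigma=1$, and when $\langle y,M^{-1}y\rangle\neq0$ for $\sigma=0$. Identical failure means that $M$ is conformal with $\operatorname{Re}\tau=0$. Exclude this case from now on.

Let $\sigma=1$. Step $1$ is admissible exactly when
$$\langle x,M_1x\rangle=\langle x,Mx\rangle+\langle x,x\rangle\frac{\langle y,Mx\rangle}{\langle y,My\rangle} \tag{3.2}$$
is nonzero. Suppose that it vanishes identically. The positive definite binary form $\langle Fy,Fy\rangle$ is irreducible over $\mathbb R$, so it divides $\langle Fy,MFy\rangle$ or $\langle y,My\rangle$. In the first case $M$ is conformal. In the second, $\langle y,My\rangle=c\|Fy\|^2$ with $c\ne0$, which can be rewritten as
$$\Big\|Fy+\frac{y}{2c}\Big\|^2=\Big(\frac1c+\frac1{4c^2}\Big)\|y\|^2 .$$
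Then $F+I/(2c)$ is a multiple of an isometry. Its eigenvalues are nonreal, so the isometry is a rotation, and again $M$ is conformal. For conformal $M$, (3.2) gives
$$\frac{\langle x,M_1x\rangle}{\langle x,x\rangle}=\operatorname{Re}\tau+\frac{\operatorname{Re}(\tau-\tau^2)}{\operatorname{Re}\tau}=1+\frac{(\operatorname{Im}\tau)^2}{\operatorname{Re}\tau}. \tag{3.3}$$
This vanishes only on the parabola in $\Gamma_1$.

Let $\sigma=0$. By (2.3), step $1$ is admissible exactly when $\det M_2\neq0$. Here $F_2=F(I-Q_y)(I-Q_x)$, where $Q_y$ and $Q_x$ are the orthogonal projectors on $y$ and $x$. In a plane, an operator and its adjugate have the same trace, and $\operatorname{adj}(I-Q_y)=Q_y$. Hence
$$\operatorname{tr}F_2=\det F\cdot\operatorname{tr}(Q_xQ_yF^{-1})=\frac{\langle x,(\operatorname{adj}F)x\rangle}{\langle x,x\rangle}.$$
Using $\det F_2=0$ and $\operatorname{adj}F=(\operatorname{tr}F)I-F$, we obtain
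$$\det M_2=1-\operatorname{tr}F_2=\operatorname{tr}M-\frac{\langle x,Mx\rangle}{\langle x,x\rangle}. \tag{3.4}$$
If this vanishes identically, then $M$ is conformal and $2\operatorname{Re}\tau=\operatorname{Re}\tau$. That case was excluded. $\square$

The next lemma shows that a longest run keeps its pattern when the start is moved out of an invariant subspace. A subspace is *cyclic* if it is the Krylov space of some vector under $F_0$. Over $\mathbb R$ or $\mathbb C$, a cyclic subspace has finitely many invariant subspaces, and all of them are cyclic. We display dependence on the start $z$ by writing $F_k(z)$, $y_k(z)$, and so on.

**Lemma 3.4** *Let $0\ne U\subset U'$ be cyclic subspaces, with $F_0$ singular on both or on neither. Suppose that $u\in U$ gives a run of length $K=\ell(U)$. Then for every real or complex $z\in U'$ sufficiently near $u$:*

*(i) the first $K$ steps are admissible, and $Z_0(z)\supseteq U$;*

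*(ii) $d_K(z)=d_0(z)-\dim U$;*

*(iii) $F_K(z)$ is nonsingular on $Z_K(z)$.*

**Proof** Admissibility follows from (P), and (B) gives $Z_0(u)=U$. The finitely many invariant subspaces of $U'$ that miss $u$ also miss a neighbourhood of $u$. So $Z_0(z)$ contains $u$, and hence $U$.

By Theorem 3.1, the run from $u$ has no degenerate step. Its steps therefore alternate between reducing and nonreducing. Exactly $\dim U$ of them are reducing, including step $K-1$. At a reducing step $k\ge1$ we may take $w_k=y_{k-1}$. If step $0$ is reducing, $w_0$ is the null vector of $F_0$ in $U$.

Step $0$ from $z$ is of the same type as step $0$ from $u$, with the same $w_0$ if it is reducing. At the reducing indices of the run from $u$, the numbers $v_k(z)^Ty_{k-1}(z)$, or $v_0(z)^Tw_0$ for $k=0$, are continuous in $z$ and nonzero at $u$. By Lemma 3.1 and induction on $k$, the first $K$ steps from $z$ have the same types as those from $u$, and none is degenerate. This gives (ii) and (iii). $\square$

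We also use one standard fact ([5, Chapter 5, §2]; see also [7, Appendix B]). *If a holomorphic map from a neighbourhood of $0\in\mathbb C^2$ to $\mathbb C^2$ has an isolated zero at $0$, then the image of every neighbourhood of $0$ is a neighbourhood of $0$.*

**Proof of Theorem 3.2** Every start satisfies $\ell(Z_0)\le L$. By (P) and (B), it is enough to find one start with $L$ admissible steps.

Choose a cyclic subspace $Y$ of dimension $\nu$, so that $\ell(Y)=L$. Choose a chain of real invariant subspaces
$$0=U_0\subset U_1\subset\dots\subset U_h=Y$$
in which each quotient is a line, or a plane with nonreal eigenvalues. If $F_0$ is singular on $Y$, take $U_1$ to be its null space in $Y$. In case (a) all the quotients are lines.

We show by induction that each $U_j$ with $j\geq1$ contains a real start whose run has length $\ell(U_j)$. For $j=1$ this follows from Lemma 3.2 or Lemma 3.3. For the inductive step, write $U=U_j$, $U'=U_{j+1}$ and $K=\ell(U)$, and let the real start $u\in U$ give a run of length $K$.

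*Case 1: $U'/U$ is a line.* Take a real $z\in U'\setminus U$ near $u$. By Lemma 3.4, $Z_K(z)$ is a line on which $F_K(z)$ is nonzero. By Lemma 3.2, the run has length $K+2=\ell(U')$.

*Case 2: $U'/U$ is a plane.* Let $\tau,\bar\tau$ be the eigenvalues of $M_0$ on $U'/U$. The operator $F_K(u)$ induces the same invertible map on $U'/U$ as $F_0$ does. By (3.1), its $K$th power annihilates $U$. Therefore
$$P=F_K(u)^KU'$$
is a real plane, invariant under $F_K(u)$, and $U'=U\oplus P$. The eigenvalues of $M_K(u)$ on $P$ are $\tau,\bar\tau$. Since $\tau\notin\Gamma_\sigma$, Lemma 3.3 gives $p\in P$ such that the run from the pair $(F_K(u),p)$ has four admissible steps. We shall choose $z$ so that $y_K(z)$ points almost along $p$.

Complexify all spaces. For $z\in U'$ near $u$, put $P(z)=F_K(z)^KU'$. By semicontinuity of rank, $\dim P(z)\ge2$. If $Z_0(z)=U'$, then (3.1) and Lemma 3.4(ii) show that $P(z)=Z_K(z)$ and that this space is a plane. Such $z$ are dense. Hence, for all $z$ near $u$, the space $P(z)$ is a plane that depends continuously on $z$ and contains $y_K(z)$.

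Let $\pi:U'\to P$ be the projector along $U$. For $z$ near $u$ it maps $P(z)$ isomorphically onto $P$. Define the holomorphic map
$$\Phi(\xi)=\pi\,y_K(u+\xi),\qquad \xi\in P\text{ small}.$$
Clearly $\Phi(0)=0$. If $\Phi(\xi)=0$, then $y_K(u+\xi)=0$. Lemma 3.4 then gives $Z_0(u+\xi)=U$, so $\xi\in U\cap P=0$. The zero of $\Phi$ is thus isolated.

By the fact quoted above, for small $t>0$ there are vectors $\xi_t$ with $\Phi(\xi_t)=tp$ and $\xi_t\to0$ as $t\to0$. Put $z_t=u+\xi_t$. Then
$$\big(F_K(z_t),\,y_K(z_t)/t\big)\longrightarrow\big(F_K(u),\,p\big).$$
By (P) and the scale invariance of (2.4), the run from $z_t$ has $K+4=\ell(U')$ admissible steps when $t$ is small. By (P), some real start in $U'$ has the same property, and (B) completes the induction. $\square$

**Proof of Theorem 3.3** We may assume $y_0\ne0$. By (P) and (B), it suffices to find one suitable inner product. We repeat the preceding induction with $Y=Z_0$, now choosing the inner product as we go.

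The spectral condition was used only to apply Lemma 3.3, and that lemma also applies whenever the operator on the plane is not conformal. If $U_1$ is a plane, choose the initial inner product so that $M_0|_{U_1}$ is not conformal.

In Case 2, extend the quotient map $U'\to U'/U$ to a linear map $\rho$ on $V$. Add $\beta(\rho x,\rho x')$ to the current inner product, where $\beta$ is any inner product on $U'/U$. The added form vanishes when one argument lies in $U$. It therefore changes none of the $v_k$ in the run from $u$, and so it changes neither $F_K(u)$ nor $P$. As $\beta$ varies, the resulting inner products on $P$ fill an open set. We may thus choose $\beta$ so that $M_K(u)|_P$ is not conformal, and the induction proceeds.

We obtain an inner product and a start $z\in Y$ whose run has length $\ell(Y)$. Both $z$ and $y_0$ generate $Y$, so $z=Cy_0$ for an invertible operator $C$ on $Y$ that is a polynomial in $F_0$. Give $Y$ the inner product $\langle Cx,Cx'\rangle$, and extend it to $V$. The run from $y_0$ in this inner product is conjugate under $C$ to the run from $z$, and has the same length. $\square$

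**Proof of Theorem 3.4** We may assume $d\ge1$. Put $T=AA^T|_V$, so that $M_0=\theta T$. By scale invariance we may use the start $Tg_0$. Its Krylov space has dimension $d$, so $\ell(Z_0)\le2d$. By (P) and (B), it suffices to show that $2d$ steps are admissible for small $\theta\ne0$.

Let $p_0,\dots,p_{d-1}$ be the orthonormal Lanczos basis generated by $T$ and $Tg_0$. Put $X_j=\operatorname{Sp}\{p_j,\dots,p_{d-1}\}$, with $X_d=0$. Let $S_j$ be the orthogonal compression of $T$ to $X_j$. In this basis $S_j$ is positive definite and tridiagonal, with nonzero subdiagonal. For both updates,
$$\langle p_j,S_j^\sigma x\rangle=c_j\,p_j^Tx\quad(x\in X_j),\qquad c_j\ne0. \tag{3.5}$$
For the bad update this is immediate. For the good update, $\langle x,x'\rangle=x^TT^{-1}x'$ and $S_jp_i=Tp_i$ for $i>j$, so the left side vanishes on $X_{j+1}$. It does not vanish at $x=S_j^{-1}p_j$, and (3.5) follows.

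We prove by induction on $j\le d$ that the first $2j$ steps are admissible for small $\theta\neq0$, and that, as $\theta\to0$,
$$Z_{2j}\to X_j,\qquad \theta^{-1}M_{2j}|_{Z_{2j}}\to S_j,\qquad \operatorname{Sp}\{y_{2j}\}\to\operatorname{Sp}\{p_j\}\ \text{ if }j<d .$$
Operators on $Z_{2j}$ and $X_j$ are compared through the orthogonal projection onto $X_j$. The case $j=0$ is clear.

Assume the assertion for some $j<d$. We work on $Z=Z_{2j}$, where we write $M_{2j}=\theta S$ and $F=I-\theta S$. Scale $y=y_{2j}$ so that $y\to p_j$. By (3.5), the vector $v=v_{2j}$ is defined and $v^T\to p_j^T$ on $Z$. Also
$$\theta\gamma_{2j}=v^TS^{-1}y\to p_j^TS_j^{-1}p_j>0,$$
so step $2j$ is admissible. The projector $\Pi=I-yv^T$ tends to the orthogonal projector of $X_j$ onto $X_{j+1}$.

For the next step we may use $y'=Fy=y+O(\theta)$. Then $M_{2j+1}=\theta S+y'v^T$. For either value of $\sigma$ and for bounded $x\in Z$,
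$$\langle y',M_{2j+1}^\sigma x\rangle=\langle y,y\rangle\,v^Tx+O(\theta).$$
Thus the next update vector $v'$ is defined, and $v'^T=v^T+O(\theta)$ on $Z$.

The operator $F_{2j+2}=F\Pi(I-y'v'^T)$ maps $Z$ into $F\Pi Z$, and this space tends to $X_{j+1}$. For bounded $x\in\Pi Z$, both $v'^TFx$ and $\Pi y'$ are $O(\theta)$. Hence
$$F_{2j+2}Fx=F\big(x-\theta\,\Pi Sx+O(\theta^2)\big).$$
It follows that $\theta^{-1}M_{2j+2}$, restricted to $F\Pi Z$, tends to the invertible operator $S_{j+1}$. On $Z/F\Pi Z$, the operator $M_{2j+2}$ induces the identity. So $M_{2j+2}$ is invertible on $Z$, and step $2j+1$ is admissible by (2.3).

Finally, $Z_{2j+2}=F\Pi Z$ by Lemma 3.1, and $y_{2j+2}$ is a nonzero multiple of $F\Pi Fy=-\theta F\Pi Sy$. If $j+1<d$, then $F\Pi Sy$ tends to a nonzero multiple of $p_{j+1}$. This completes the induction. $\square$

## 4. Test Problems

The counts derived here are exact. They are not the results of computer runs.

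**Example 1**

Let $H_0=I$ and
$$A=\begin{bmatrix}\alpha&-\beta\\ \beta&\alpha\end{bmatrix},\qquad\beta\ne0 .$$
Then $M_0$ is conformal in the inner products of both Broyden updates. Its eigenvalues are $\alpha\pm i\beta$, and $\ell(Z_0)=4$ for every $y_0\neq0$. The right sides of (3.3) and (3.4) are $1+\beta^2/\alpha$ and $\alpha$. The proof of Lemma 3.3 gives the following outcomes for *every* nonzero start.

| | good update | bad update |
|---|---|---|
| $\alpha=0$ | breakdown at step 0 | breakdown at step 0 |
| $\alpha=1$ | length 3 | length 3 |
| $\alpha=-\beta^2$ | breakdown at step 1 | length 4 |
| otherwise | length 4 | length 4 |

Thus every conjugate pair in $\Gamma_\sigma$ is the spectrum of a matrix for which the conclusion of Theorem 3.2 fails. The second row also shows that the hypothesis $v_k^Tw_k\neq0$ of [4] cannot simply be deleted.

**Example 2**

The $8\times5$ matrix in Example 1 of [4] has the nonzero singular values $\sqrt{1248}$, $20$ and $\sqrt{384}$. With $H_0=A^T$ and $x_0=0$, Theorem 3.2 gives exactly six iterations for almost every $b$, under any regular rule. Six is also the number reported in [4] for $b=(1,2,\dots,8)^T$.

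**Example 3**

Let $A$ be the upper triangular matrix of ones of order $n$, as in Example 3 of [4]. Its singular values are
$$\Big(2\sin\frac{(2j-1)\pi}{4n+2}\Big)^{-1},\qquad j=1,\dots,n .$$
They are distinct, and one of them equals $1$ exactly when $n\equiv1\pmod 3$. With $H_0=A^T$ and any regular rule, almost every right-hand side therefore needs $2n-1$ iterations if $n\equiv1\pmod3$, and $2n$ otherwise. The counts of order $\sqrt n$ observed in [4] were obtained for one right-hand side with a stopping tolerance, so they do not conflict with this.
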